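# CONSISTENCY OF ENTROPIC ESTIMATORS OF CONCAVE PRODUCTION TECHNOLOGIES: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A short proof is given of the theorem of Allon, Beenstock, Hackman, Passy and Shapiro that the maximum likelihood estimator of a monotone concave production function is strongly consistent in the sup-norm. As in their theorem, the inputs are iid with compact support, the logarithms of the multiplicative errors have a symmetric, strictly log-concave density, and the true and fitted functions share a bound on their supergradients. The proof uses a tangent line and the ordinary strong law of large numbers. It needs neither compactness of the function class nor a uniform law of large numbers. When all inputs are bounded away from zero, the bound on the supergradients can be dropped.

## 1. INTRODUCTION

Most consistency proofs for maximum likelihood (ML) descend from Wald (1949). In the form familiar to econometricians (Newey and McFadden, 1994), one shows that the parameter space is compact, that the sample criterion converges uniformly to its expectation, and that this expectation is continuous and has a unique optimum. In production analysis the parameter is a function. Banker and Maindiratta (1992) proposed ML estimation of monotone concave frontiers with composed errors, and Sarath and Maindiratta (1997) established its consistency. Subsequently, Allon *et al.* (2007) introduced an entropic estimator for a model with symmetric errors in logarithms. Their Theorem A.2 asserts that the estimator, computed under a bound on the supergradients, converges uniformly to the true function with probability one (w.p.1). They outline a proof along Wald's lines.

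In this paper we prove that theorem, under its original assumptions, by a more direct route. We clip the logarithm of the ratio of the fitted function to the true one, and we bound the loss from below by means of its tangent line. The result is a single lower bound on the excess loss, valid for all functions far from the truth. The bound is built from finitely many sample means, none of which involves the fitted function. The strong law of large numbers (LLN) shows that its limit is positive, and this ends the proof.

Our argument is simpler than the original in three respects. First, it never forms the expected criterion, so no identification lemma is required and the existence of expectations need not be assumed. Secondly, it uses no topology on the function class. The Arzelà–Ascoli theorem, the uniform LLN and the theorem on convergence of minimizers all drop out. Third, fitted functions that are very large, or very close to zero, need no separate treatment. This matters because the class in Theorem A.2 need not be compact, so that the original outline requires a further step (see Appendix A).

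The individual devices have well-known antecedents. Haberman (1989) and Hjort and Pollard (1993) showed how convexity shortens asymptotic arguments in finite dimensions. Hjort and Pollard split a convex loss into a linear term of mean zero and a remainder, and Mendelson (2014) uses such a split for general function classes. Truncation is a standard tool in nonparametric regression (Györfi *et al.*, 2002). Our contribution is to combine these devices in one inequality, Lemma 3.1, from which the theorem follows at once.

Related consistency results concern mainly least squares. Seijo and Sen (2011) and Lim and Glynn (2012) treat multivariate convex regression in the interior of the domain. Liao *et al.* (2024) obtain uniform consistency up to the boundary when the subgradients are bounded. They control the linear term by a finite approximation, much as we do, but their loss is quadratic and their errors are additive. Royset and Wets (2018) avoid uniform laws for very general constrained estimators. They rely instead on a one-sided LLN in a metric space of semicontinuous functions.

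The paper proceeds as follows. Section 2 sets out the model. Section 3 contains the complete proof. Section 4 removes the bound on the supergradients when the inputs are bounded away from zero, and Section 5 concludes. Appendix A explains the difficulty with compactness.

## 2. THE MODEL AND THE ESTIMATOR

In this section we recall the setting of Allon *et al.* (2007). Let $\Xi\subset\mathbb R^n_+\setminus\{0\}$ be convex and compact. We write $|\cdot|$ for the Euclidean norm and $\|\phi\|:=\sup_{x\in\Xi}|\phi(x)|$. The class $\mathcal F$ consists of the concave, nondecreasing functions $\phi:\mathbb R^n_+\to\mathbb R_+$ that vanish at the origin and are positive on $\Xi$. Outputs are generated by

$$\ln y_i=\ln f(x_i)+\varepsilon_i,\qquad i=1,2,\dots \tag{1}$$

under the following assumptions:

- (A.1) The errors $\varepsilon_i$ are iid with density $g$, and are independent of the inputs.
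- (A.2) The density $g$ is even, and decreasing on $[0,\infty)$.
- (A.3) The function $-\ln g$ is strictly convex on $\mathbb R$.
- (A.4) The inputs $x_i$ are iid and their distribution has support $\Xi$.

Allon *et al.* also take the input distribution to be continuous, which we shall not need.

Put $h(z):=\ln g(0)-\ln g(z)$. This function is even and strictly convex, vanishes at zero, and increases with $|z|$. Up to a positive factor and an additive constant, the entropic criterion of Allon *et al.* is

$$L_N(\phi):=\frac1N\sum_{i=1}^N h\big(\ln y_i-\ln\phi(x_i)\big). \tag{2}$$

Their estimator minimizes $L_N$ over $\mathcal F_c$, the set of $\phi\in\mathcal F$ whose supergradients on $\Xi$ have norm at most $c>0$. By the supergradient inequality, such a function satisfies¹

$$|\phi(x)-\phi(x')|\le c\,|x-x'|,\qquad x,x'\in\Xi. \tag{3}$$

We denote by $\mathcal L_c$ the larger class of all positive functions on $\Xi$ that satisfy (3).

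Two facts about $h$ will be used. Let $h'$ be the average of its left and right derivatives. Then $h'(z)$ is a subgradient at $z$, and $h'$ is odd and bounded on bounded intervals. Also,

$$\mathbb E\,h(\varepsilon_1)=g(0)\int h e^{-h}\,dz\le 2g(0)\int e^{-h/2}\,dz<\infty, \tag{4}$$

since convexity gives $h(z)\ge h(1)|z|$ for $|z|\ge1$, and $h(1)>0$.

¹ At points on the boundary of the orthant, a bound on the supergradients requires a convention. Allon *et al.* treat the members of $\mathcal F_c$ as satisfying (3) throughout $\Xi$, and so do we. Only (3) is used in Section 3, where $\Xi$ may touch that boundary.

## 3. CONSISTENCY BY TANGENT LINES

In this section we prove the theorem. For $T>0$, let

$$[t]_T:=\max\{-T,\min\{t,T\}\}$$

denote $t$ clipped to $[-T,T]$. For a function $\phi$ that is positive on $\Xi$, put $u_\phi:=\ln(\phi/f)$. By (1) and (2),

$$L_N(\phi)-L_N(f)=\frac1N\sum_{i=1}^N\big\{h\big(\varepsilon_i-u_\phi(x_i)\big)-h(\varepsilon_i)\big\}. \tag{5}$$

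### 3.1. A Lower Bound for the Loss

The gap between $h$ and its tangent line at $z$ is

$$R(z,t):=h(z-t)-h(z)+h'(z)\,t .$$

It is convex in $t$ and vanishes at $t=0$. By strict convexity it is positive elsewhere. Hence, for $\delta>0$,

$$R(z,t)\ \ge\ r(z):=\min\{R(z,\delta),R(z,-\delta)\}>0\qquad\text{whenever } |t|\ge\delta. \tag{6}$$

Given $T\ge\delta$, define

$$a(z):=r(z)\mathbf 1\{|z|\le T\},\qquad b(z):=h(z)\mathbf 1\{|z|>T\},\qquad w(z):=h'(z)\mathbf 1\{|z|\le T\}.$$

Note that $a$ and $w$ are bounded, that $a\geq 0$, and that $w$ is odd.

**Lemma 3.1** *For all real $z$ and $t$,*

$$h(z-t)-h(z)\ \ge\ a(z)\mathbf 1\{|t|\ge\delta\}-b(z)-w(z)[t]_T. \tag{7}$$

**Proof** If $|z|>T$, inequality (7) says that $h(z-t)\ge0$. If $|z|\le T$, then $[t]_T$ lies between $z$ and $t$, so that

$$h(z-t)\ \ge\ h(z-[t]_T)=h(z)-h'(z)[t]_T+R(z,[t]_T).$$

The last term is non-negative. If $|t|\ge\delta$, then $|[t]_T|\ge\delta$, and the term is at least $r(z)$ by (6). □

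### 3.2. The Clipped Ratio

Suppose that $f\in\mathcal L_c$, and let $m:=\min_\Xi f>0$.

**Lemma 3.2** *For every $\phi\in\mathcal L_c$, the function $[u_\phi]_T$ is Lipschitz on $\Xi$ with constant $K_T:=c(1+e^{2T})/m$.*

**Proof** We have $[u_\phi]_T=\ln\psi-\ln f$, where $\psi:=\max\{e^{-T}f,\min\{\phi,e^Tf\}\}$. Now $\psi$ is $ce^T$-Lipschitz and at least $me^{-T}$, while $f$ is $c$-Lipschitz and at least $m$. So $\ln\psi$ and $\ln f$ have Lipschitz constants $ce^{2T}/m$ and $c/m$. □

### 3.3. The Consistency Theorem

**Theorem 3.1** *Assume (A.1)–(A.4). Let $f\in\mathcal L_c$, and let $\hat f_N\in\mathcal L_c$ be estimators such that*

$$\limsup_{N\to\infty}\big\{L_N(\hat f_N)-L_N(f)\big\}\le0\quad\text{w.p.1}. \tag{8}$$

*Then $\|\hat f_N-f\|\to0$ w.p.1.*

If $f\in\mathcal F_c$, every sequence of minimizers of $L_N$ over $\mathcal F_c$ satisfies (8). Theorem 3.1 therefore contains Theorem A.2 of Allon *et al.* (2007).

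**Proof** Fix $\delta\in(0,1/2]$, and call $\phi\in\mathcal L_c$ *distant* if $\|u_\phi\|>2\delta$. We make three choices, none of which depends on $\phi$ or on the sample.

(i) Cover $\Xi$ by finitely many open balls $B_k$ of diameter $\delta/K_1$, with centers in $\Xi$. By (A.4), $p:=\min_k\mathbb P(x_1\in B_k)>0$. If $\phi$ is distant, then $|[u_\phi]_1|\ge2\delta$ at some point of $\Xi$. By Lemma 3.2, $|u_\phi|\ge\delta$ throughout $B_k\cap\Xi$ for some $k$.

(ii) Take $T\ge1$ so large that

$$\kappa:=p\,\mathbb E\,a(\varepsilon_1)-\mathbb E\,b(\varepsilon_1)>0.$$

This is possible because $\mathbb E\,a(\varepsilon_1)$ is positive and nondecreasing in $T$, while $\mathbb E\,b(\varepsilon_1)\to0$ as $T\to\infty$ by (4).

(iii) Partition $\Xi$ into finitely many Borel cells $C_j$ of diameter at most $\gamma$, where $\gamma K_T\sup|w|\le\kappa/2$. By Lemma 3.2, on each cell $[u_\phi]_T$ is within $\gamma K_T$ of a constant in $[-T,T]$.

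Now insert (7) into (5). Bound the first term on the right of (7) by (i), and the last term by (iii). For every distant $\phi$ we obtain, with sums over $i\le N$,

$$
\begin{aligned}
L_N(\phi)-L_N(f)\ \ge\ {}&\min_k\frac1N\sum_{x_i\in B_k}a(\varepsilon_i)\;-\;\frac1N\sum_{i}b(\varepsilon_i)\\
&-\;T\sum_j\Big|\frac1N\sum_{x_i\in C_j}w(\varepsilon_i)\Big|\;-\;\frac\kappa2 .
\end{aligned}\tag{9}
$$

The right-hand side does not involve $\phi$, and it contains only finitely many sample means. The errors are independent of the inputs, and $\mathbb E\,w(\varepsilon_1)=0$ by symmetry. By the strong LLN, the right-hand side therefore converges w.p.1 to

$$p\,\mathbb E\,a(\varepsilon_1)-\mathbb E\,b(\varepsilon_1)-\kappa/2=\kappa/2>0.$$

In view of (8), w.p.1 the estimator $\hat f_N$ is distant for only finitely many $N$. For all other $N$ we have $\|\hat f_N-f\|\le(e^{2\delta}-1)\|f\|$. Taking $\delta=1/2,1/3,\dots$ completes the proof. □

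**Remark** The proof does not use the fact that $h$ is derived from the true error density. It applies to any even, strictly convex $h$ with $h(0)=0$, provided that the errors are iid, symmetric and independent of the inputs, and that $\mathbb E\,h(\varepsilon_1)<\infty$. An example is $h(z)=e^z+e^{-z}-2$, the first entropic distance used by Allon *et al.*

**Remark** The inputs may also form a deterministic sequence in $\Xi$, provided that it visits every open ball centered in $\Xi$ with positive lower frequency. Let $p$ be the smallest of these frequencies for the balls $B_k$. Applying the strong LLN along the indices that fall in each ball and each cell shows that the right-hand side of (9) has lower limit at least $\kappa/2$.

## 4. ESTIMATION WITHOUT A BOUND ON THE SUPERGRADIENTS

Concavity and monotonicity played no part in Section 3. In this section we show that, when the inputs stay away from zero, they make the constant $c$ unnecessary. The reason is the well-known fact that monotone subhomogeneous maps are nonexpansive in logarithmic coordinates (Lemmens and Nussbaum, 2012). We include the short argument.

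**Corollary 4.1** *Assume (A.1)–(A.4), and suppose that every coordinate of every $x\in\Xi$ is at least $\beta>0$. Let $f\in\mathcal F$, and let $\hat f_N\in\mathcal F$ satisfy (8). Then $\|\hat f_N-f\|\to0$ w.p.1.*

**Proof** Let $\phi\in\mathcal F$ and $x,x'\in\Xi$, and put $\lambda:=1+|x-x'|/\beta$. Then $x'\le\lambda x$ componentwise. Monotonicity, concavity and $\phi(0)=0$ give $\phi(x')\le\phi(\lambda x)\le\lambda\phi(x)$. Hence

$$\ln\phi(x')-\ln\phi(x)\le\ln\lambda\le|x-x'|/\beta .$$

It follows that $\|f\|<\infty$, and that the conclusion of Lemma 3.2 holds for all $\phi\in\mathcal F$ with $K_T=2/\beta$. The proof of Theorem 3.1 used nothing else about $\mathcal L_c$, so it applies with $\mathcal F$ in its place. □

For such $\Xi$, the corollary covers any sequence of minimizers of $L_N$ over the whole of $\mathcal F$, which is problem (4) of Allon *et al.*² By contrast, unconstrained convex least squares is inconsistent on the boundary of its domain (Liao *et al.*, 2024). The difference is that a member of $\mathcal F$ must remain concave and non-negative all the way to the origin, and this limits its slope on $\Xi$.

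² We make no claim about their convex program (13), whose constraints allow negative intercepts. Fitted values 1 and 3 at the scalar inputs 1 and 2 are feasible there, although every $\phi\in\mathcal F$ has $\phi(2)\le2\phi(1)$.

## 5. CONCLUSIONS

We have proved the consistency theorem of Allon *et al.* (2007), under its original assumptions, from one pointwise inequality and the scalar strong law. Clipping disposes of extreme fitted values, and the tangent line separates the errors from the fitted function. What remains to be averaged is a finite list of random variables chosen before the data are seen. The same argument covers approximate optimizers and, when the inputs are bounded away from zero, ML estimation over $\mathcal F$ with no bound on the supergradients.

## APPENDIX A

In this appendix we show why the compactness argument cannot be applied to $\mathcal F_c$ as it stands. Nothing here is used in the proofs above.

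Let $n=1$ and $\Xi=[1,2]$, and put $\phi_M(x):=M\min\{2x,1\}$ for $M>0$. Each $\phi_M$ belongs to $\mathcal F$ and equals $M$ on a neighborhood of $\Xi$. Its only supergradient on $\Xi$ is zero, so $\phi_M\in\mathcal F_c$ for every $c$. Letting $M\to\infty$ and $M\to0$ shows that $\mathcal F_c$ is neither bounded nor closed in the sup-norm.

The uniform LLN can fail as well. With standard normal errors, $h(z)=z^2/2$ and

$$L_N(\phi_M)-\mathbb E\,L_N(\phi_M)=Z_N-\Big(\frac1N\sum_{i=1}^N\ln y_i-\mathbb E\ln y_1\Big)\ln M,$$

where $Z_N$ does not depend on $M$. The coefficient of $\ln M$ is nonzero w.p.1, because $\sum_i\ln y_i$ has a density. Hence, for every $N$, the supremum of $|L_N-\mathbb E L_N|$ over $\mathcal F_c$ is infinite w.p.1.

A proof along Wald's lines must therefore first compactify the class, or confine the estimator to a compact part of it. The one-sided bound (9) needs neither step.
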